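# THE COST OF CHANGING PAVINGS IN THE RANDOMIZED BLOCK GAUSS-SEIDEL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomized Block Gauss-Seidel Method (RBGS) solves a least-squares problem by repeatedly minimizing over a random block of a column paving. Wu bounded its mean squared error by $\kappa^2(A)\gamma^t$ times the initial squared error, and suggested changing the paving between rounds while keeping its parameters $(s,\alpha,\beta)$. This paper studies how far the factor $\kappa^2(A)$ can then be reduced. Suppose the method switches among $k$ pavings on a schedule fixed in advance, and that $\beta/\alpha\le e^{2\delta}$ with $0<\delta\le 1/2$. For one paving, a known argument removes $\kappa(A)$ entirely. For all $k,s\ge2$, we show that the best exponent of $\kappa(A)$ lies between $c\delta^2e^{-C/(\delta\sqrt k)}$ and $C\delta^2e^{-c/(\delta\sqrt k)}$, where $c,C>0$ are absolute constants. Thus two pavings with nearly orthonormal blocks already force a positive power of the condition number, but that power is exponentially small in $1/\delta$.

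## 1. Introduction

The Randomized Gauss-Seidel Method [LL10] minimizes $\|Ax-b\|_2^2$ one coordinate at a time. Its block version, RBGS, treats several coordinates at once. Following the analysis of block Kaczmarz in [NT14], Wu [Wu18] studied RBGS under a *column paving*, a partition of the columns into well-conditioned blocks. The method decreases the residual at every step, but it need not decrease the distance to the solution. Converting the residual estimate to a distance estimate costs a factor $\kappa^2(A)$ in Wu's theorem. Section 4 of [Wu18] proposes using different pavings with the same parameters in different rounds. The theorem remains true for that variant, and we ask how much of the factor $\kappa^2(A)$ it needs.

**Contribution.** We construct matrices on which switching between two pavings makes the mean squared error grow by a power of $\kappa(A)$ before it decays, although neither paving alone can do so. The blocks can be arbitrarily close to orthonormal. The construction extends to $k$ pavings, and we prove an upper bound of the same form for every schedule fixed in advance. For pavings with $\beta/\alpha\le e^{2\delta}$ and $\delta\le1/2$, the two bounds show how the best exponent depends on $k$ and $\delta$: it is $\delta^2$ times a factor governed by $\delta\sqrt k$.

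### 1.1. Model and Notation

Let $A$ be a real $m\times n$ matrix of full column rank, let $H=A^*A$, and let $x_*$ minimize $\|Ax-b\|_2^2$. We write $\kappa=\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$, and call $A$ *standardized* if its rows have unit norm. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Schatten norm $\|\cdot\|_{S_q}$ is the $\ell_q$ norm of the singular values. The coordinate vectors are $e_{(i)}$, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** *A column paving with parameters $(s,\alpha,\beta)$ is a partition of the column indices into $s$ blocks $\tau$ of equal size, whose column submatrices satisfy*
$$\beta^{-1}I\preceq A_\tau^*A_\tau\preceq\alpha^{-1}I.$$
*A $(k,\delta)$-family is a list $P_1,\dots,P_k$ of column pavings, not necessarily distinct, with common parameters satisfying $\beta/\alpha\le e^{2\delta}$. A schedule is a deterministic sequence $i(0),i(1),\ldots$ in $\{1,\dots,k\}$. A round consists of $s$ iterations.*

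Thus $\alpha$ and $\beta$ bound the squared singular values of $(A_\tau)^\dagger$, as in [Wu18]. Throughout,
$$\gamma=1-\frac{\alpha\sigma_{\min}^2(A)}{s}.$$

### 1.2. Organization

Section 1.3 reviews earlier work, and Section 1.4 describes the method. Section 2 states and proves the two bounds, then interprets them. Section 3 lists open questions.

### 1.3. Related Works

#### 1.3.1. RBGS with one paving

Our starting point is the following result.

**Theorem 1** (from [Wu18])**.** *For a standardized matrix with a column paving $(s,\alpha,\beta)$, the RBGS iterates satisfy*
$$\mathbb E\|x_t-x_*\|_2^2\le\kappa^2(A)\,\gamma^t\,\|x_0-x_*\|_2^2. \tag{1}$$

The potential function of Nesterov [Nes12] and Lu and Xiao [LX15] replaces $\kappa^2(A)$ by $(s+1)\beta/\alpha$, as we recall in Section 1.4. This potential depends on the paving, so it can jump when the paving changes.

#### 1.3.2. Changing blocks and changing metrics

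Resampling the blocks can improve the linear rate substantially [TVW+17, ML20]. Storing a limited collection of blocks allows their factorizations to be reused [DNRY25]. These two facts motivate the use of a small number of pavings.

The mean of RBGS follows a gradient iteration whose preconditioner changes with the paving. Analyses of such variable metric methods commonly limit the variation of the metric [CV13], or use the radius of a level set in place of the initial distance [LW20]. In our setting, that radius brings back the factor $\kappa^2(A)$. We know of no earlier bound that describes the exponent in terms of the number of pavings or preconditioners.

#### 1.3.3. Triangular truncation

We use the following theorem of Macaev and of Gohberg and Krein [GK70, Chapter III]. Let $X$ be a finite-rank operator between Hilbert spaces. Let $(\Pi_j)$ and $(Q_j)$ be families of mutually orthogonal projections on its target and its domain. Then
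$$\Big\|\sum_{l<j}\Pi_jXQ_l\Big\|_{S_q}\le Cq\,\|X\|_{S_q},\qquad 2\le q<\infty. \tag{2}$$

In the spectral norm, truncation can lose a logarithm. This effect is familiar from cyclic Gauss-Seidel [Osw94, SH15]. Our example pairs a Toeplitz matrix exhibiting it with a geometric sequence of eigenvalues, an idea from McIntosh's counterexample [McI72]. Fackler [Fac17] gives a related loss of regularity for evolution equations with time-dependent symmetric forms. Our upper bound treats changing coefficients as a perturbation of constant ones, in the manner of Meyers [Mey63].

### 1.4. RBGS with Several Pavings

**Algorithm 1.** Given $A$, $b$, $x_0$, a $(k,\delta)$-family and a schedule, repeat for $t=0,1,\ldots$:

1. Draw $\tau$ uniformly from $P_{i(t)}$, independently of earlier draws.
2. Obtain $x_{t+1}$ by adding $(A_\tau)^\dagger(b-Ax_t)$ to the coordinates of $x_t$ in $\tau$.

Let $I_\tau$ be the coordinate projection for $\tau$, and put $D_i=\sum_{\tau\in P_i}I_\tau HI_\tau$. The paving condition and the Cauchy-Schwarz inequality give
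$$\alpha I\preceq D_i^{-1}\preceq\beta I,\qquad H\preceq sD_i. \tag{3}$$
With $v_t=x_t-x_*$ and $D=D_{i(t)}$, the update is $v_{t+1}=v_t-I_\tau D^{-1}Hv_t$. Writing $\mathbb E_t$ for the average over the current block, we have
$$\mathbb E_tv_{t+1}=\Big(I-\frac1sD^{-1}H\Big)v_t, \tag{4}$$
$$\mathbb E_t\|Av_{t+1}\|_2^2=\|Av_t\|_2^2-\frac1s\langle Hv_t,D^{-1}Hv_t\rangle\le\gamma\|Av_t\|_2^2. \tag{5}$$
By (5), the bound (1) holds for every schedule.

For a single paving, the potential from Section 1.3.1 is $\mathcal V_t=\langle v_t,(D+H)v_t\rangle$. Since $\alpha\sigma_{\min}^2(A)\le1$, it satisfies
$$\mathbb E_t\mathcal V_{t+1}=\mathcal V_t-\frac2s\|Av_t\|_2^2\le\gamma\mathcal V_t.$$
Together with (3), this gives
$$\mathbb E\|v_t\|_2^2\le(s+1)\frac\beta\alpha\,\gamma^t\|v_0\|_2^2\qquad(k=1). \tag{6}$$

## 2. Analysis of RBGS with Several Pavings

### 2.1. Main Results

**Theorem 2** (lower bound)**.** *Let $s\ge2$, $k\ge2$ and $0<\delta\le1/2$. There are standardized square matrices $A$ with unit columns, arbitrarily large $\kappa(A)$, and order $n\le s^k\log_2\kappa(A)$ with the following property. For some $(k,\delta)$-family with $s$ blocks, some schedule, some $x_0\ne x_*$ and some $t$, Algorithm 1 satisfies*
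$$\mathbb E\|x_t-x_*\|_2^2\ge\kappa(A)^{p_-}\|x_0-x_*\|_2^2,\qquad p_-=c\,\delta^2\exp\Big(-\frac{C}{\delta\sqrt k}\Big).$$
*The schedule changes the paving only between rounds, and at most $\log_2\kappa(A)$ times.*

**Theorem 3** (upper bound)**.** *Let $A$ have full column rank and a $(k,\delta)$-family with $s\ge2$ blocks, where $0<\delta\le1/2$. For every schedule and all $b$, $x_0$ and $t$, Algorithm 1 satisfies*
$$\mathbb E\|x_t-x_*\|_2^2\le Cs^2\,\kappa(A)^{p_+}\gamma^t\|x_0-x_*\|_2^2,\qquad p_+=C\,\delta^2\exp\Big(-\frac{c}{\delta\sqrt k}\Big).$$

Both proofs use the abbreviation $u=1/(\delta\sqrt k)$. Their other auxiliary notation is independent.

### 2.2. The Lower Bound

The proof rests on three lemmas. The first realizes any $k$ suitably bounded preconditioners as pavings of one matrix.

**Lemma 1.** *Let $W_1,\dots,W_k$ be symmetric $d\times d$ matrices with eigenvalues in $[e^{-\delta},e^\delta]$, and let $0\prec\Lambda\preceq\frac12I$. There are a standardized square matrix $A$ of order $n=s^kd$ with unit columns, a $(k,\delta)$-family with $s$ blocks, and a linear isometry $\iota:\mathbb R^d\to\mathbb R^n$ such that*
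$$D_i^{-1}H\iota=\iota W_i\Lambda\quad(1\le i\le k),\qquad \tfrac12\le\kappa^2(A)\lambda_{\min}(\Lambda)\le4.$$

*Proof.* Consider real functions of $\omega\in\mathbb Z_s^k$. Let $\Pi_0$ average over the cosets of the subgroup generated by $(1,\dots,1)$. For $1\le j\le k$, let $\Pi_j$ project onto the mean-zero functions of $\omega_j$ alone. These projections are mutually orthogonal. Put $\Pi_{k+1}=I-\sum_{j=0}^k\Pi_j$ and $W_{k+1}=I$, and define
$$H=\Pi_0\otimes\Lambda+\sum_{j=1}^{k+1}\Pi_j\otimes\frac{sW_j^{-1}-\Lambda}{s-1}.$$
The $j$th fraction lies between $W_j^{-1}$ and $2W_j^{-1}$. Hence $\lambda_{\min}(H)=\lambda_{\min}(\Lambda)$ and $1/2\le\|H\|\le4$.

Let $P_i$ partition $\mathbb Z_s^k\times\{1,\dots,d\}$ by the value of $\omega_i$. A level set $S$ of $\omega_i$ meets every coset once, so the principal submatrix $(\Pi_0)_{SS}$ is $I/s$. In the corresponding block of $H$ the terms with $\Lambda$ cancel, leaving
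$$\sum_{j=1}^{k+1}\frac{s}{s-1}(\Pi_j)_{SS}\otimes W_j^{-1}.$$
The matrices $\frac s{s-1}(\Pi_j)_{SS}$ are positive semidefinite and sum to $I$. The eigenvalues of this block therefore lie in $[e^{-\delta},e^\delta]$.

The indicator of $S$ splits as $\mathbf 1_S=\mathbf 1/s+(\mathbf 1_S-\mathbf 1/s)$, with summands in the ranges of $\Pi_0$ and $\Pi_i$. It follows that $H(\mathbf 1_S\otimes w)$ takes the value $W_i^{-1}w$ at each point of $S$. So $\iota w=s^{-k/2}\mathbf 1\otimes w$ satisfies $D_i\iota=\iota W_i^{-1}$ and $H\iota=\iota\Lambda$.

By translation invariance, $H$ has the same $d\times d$ diagonal block at every $\omega$. An orthogonal change of basis in $\mathbb R^d$ makes the diagonal of this block constant, and rescaling $H$ makes the constant $1$. These operations preserve the required properties, with $\iota$ expressed in the new basis. Now $A=H^{1/2}$ has unit rows and columns. ∎

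We will arrange for the coordinates to decay one after another. As a coordinate decays, the iteration subtracts a multiple of one column of a triangular factor of the current $W_i$. The columns of any one factor are nearly orthonormal. The second lemma shows that a mixture of columns from different factors can be nearly dependent.

Assume for now that $2\le k\le\delta^{-2}$, so that $u\ge1$. Set
$$\varphi=\arcsin\frac1{\sqrt k},\qquad B=\lceil e^{16\varphi/\delta}\rceil,\qquad R=\lceil2560u\rceil,\qquad M=BR^2.$$
Since $\varphi\le\pi/(2\sqrt k)$, we have $M\le e^{Cu}$. We view $\mathbb R^M\otimes\mathbb R^k$ as $M$ consecutive *cells* of $k$ coordinates each. A matrix is *unit triangular* if it is block lower triangular with respect to the cells and has identity diagonal blocks.

Let $\Delta=\operatorname{diag}(R^{-2},R^{-4},\dots,R^{-2k})$. Put $\theta_0=0$, $\theta_i=R^{2i+1}$ for $0<i<k$, and $\theta_k=\infty$. Define
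$$E_i=e^{-\theta_{i-1}\Delta}-e^{-\theta_i\Delta}\qquad(1\le i\le k).$$
These nonnegative diagonal matrices sum to $I$, and $(E_i)_{ii}\ge e^{-1/R}-e^{-R}\ge1-2/R$. Consequently,
$$\sum_i\|E_i\mathbf 1-e_{(i)}\|_1\le4k/R. \tag{7}$$
Finally, let $y=\mathbf 1/\sqrt M\in\mathbb R^M$.

**Lemma 2.** *There are unit triangular matrices $U_1,\dots,U_k$ with singular values in $[e^{-\delta/8},e^{\delta/8}]$ such that the unit triangular matrix $T=\sum_iU_i(I\otimes E_i)$ satisfies*
$$\|T(y\otimes\mathbf 1)\|_2\le16\sqrt k/R.$$

*Proof.* Let $Z$ be the lower shift on $\mathbb R^M$, and put
$$h=\sum_{r=1}^B\frac1r\ge\frac{16\varphi}{\delta},\qquad L=\frac\varphi h\sum_{r=1}^B\frac{Z^r}r.$$
The classical inequality $|\sum_{r\le B}\sin(r\omega)/r|\le2$ bounds the symbol of the Toeplitz matrix $L-L^*$ by $4\varphi/h$. Also, $\|Z^ry-y\|_2=\sqrt{r/M}\le1/R$ for $r\le B$. Thus
$$\|L\|\le\varphi,\qquad\|L-L^*\|\le\delta/4,\qquad\|Ly-\varphi y\|_2\le\varphi/R.$$

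In $\mathbb R^k$, put $f_i=(\mathbf 1-e_{(i)})/\sqrt{k-1}$ and $J_i=e_{(i)}f_i^*-f_ie_{(i)}^*$. Each $J_i$ is skew-symmetric with norm $1$, and
$$\sum_ie^{\varphi J_i}e_{(i)}=\sum_i(\cos\varphi\;e_{(i)}-\sin\varphi\;f_i)=(\cos\varphi-\sqrt{k-1}\sin\varphi)\mathbf 1=0. \tag{8}$$

Define $U_i=\exp(L\otimes J_i)$, which is unit triangular. The symmetric part of $L\otimes J_i$ is $\frac12(L-L^*)\otimes J_i$, of norm at most $\delta/8$. Hence $\|\exp(rL\otimes J_i)\|\le e^{\delta/8}\le2$ for $|r|\le1$. This gives the singular value bounds, and also $\|U_i-I\|\le2\varphi$. Applying
$$U_i-I\otimes e^{\varphi J_i}=\int_0^1e^{(1-r)L\otimes J_i}\big((L-\varphi I)\otimes J_ie^{r\varphi J_i}\big)\,dr$$
to $y\otimes e_{(i)}$ gives a vector of norm at most $2\varphi/R$. By (8) and $\sum_iE_i=I$,
$$T(y\otimes\mathbf 1)=\sum_i(U_i-I\otimes e^{\varphi J_i})(y\otimes e_{(i)})+\sum_i(U_i-I)\big(y\otimes(E_i\mathbf 1-e_{(i)})\big).$$
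By (7), the norm of this vector is at most $10k\varphi/R\le16\sqrt k/R$. ∎

We now use $T$ to amplify the error. Define
$$z=\frac{T(y\otimes\mathbf 1)}{\|T(y\otimes\mathbf 1)\|_2},\qquad G_i=\frac\delta8\,z\,(y\otimes e_{(i)})^*.$$
Let $\psi$ be the linear functional given by $\sum_iG_i(I\otimes E_i)T^{-1}w=\psi(w)z$. Lemma 2 yields
$$\psi(z)=\frac{\delta\sum_i(E_i)_{ii}}{8\|T(y\otimes\mathbf 1)\|_2}\ge\frac{\delta k}{16}\cdot\frac R{16\sqrt k}\ge10. \tag{9}$$

Fix $\ell\ge1$, and put $N=kM$ and $d=(\ell+1)N$. Regard $\mathbb R^d$ as $\ell+1$ consecutive copies of $\mathbb R^M\otimes\mathbb R^k$, called *stages*. Let $\Gamma_i$ be block lower bidiagonal with respect to the stages, with $U_i$ on the diagonal and $-G_i$ below it. It is unit triangular. Since $\|G_i\|=\delta/8$, its singular values lie in
$$[e^{-\delta/8}-\delta/8,\;e^{\delta/8}+\delta/8]\subset[e^{-\delta/2},e^{\delta/2}].$$
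Number all the cells by $a=1,\dots,(\ell+1)M$. For an integer $\Theta\ge R^{2k}$ to be chosen, set
$$W_i=\Gamma_i\Gamma_i^*,\qquad\Lambda=\bigoplus_a\Theta^{-2a}\Delta.$$
These matrices satisfy the hypotheses of Lemma 1.

The schedule consists of *phases* $(a,i)$ in lexicographic order, for $1\le a\le\ell M$ and $1\le i\le k$. Phase $(a,i)$ uses $P_i$ for $\rho$ rounds, where
$$\rho=\Theta^{2a}(\theta_i-\theta_{i-1})\quad\text{if }i<k,\qquad\rho=\Theta^{2a+1}\quad\text{if }i=k.$$
The paving is not changed after the last phase. The third lemma describes one phase.

**Lemma 3.** *Let $Q_-$, $Q_0$ and $Q_+$ project onto the cells before $a$, the cell $a$, and the cells after $a$. Put*
$$\Psi_{a,i}=\Gamma_i\big(e^{-(\theta_i-\theta_{i-1})\Delta}Q_0+Q_+\big)\Gamma_i^{-1},$$
*where the exponential acts on cell $a$ and is zero for $i=k$. With $\eta=R^k\Theta^{-1/2}$,*
$$\|(I-W_i\Lambda/s)^{s\rho}-\Psi_{a,i}\|\le C\eta.$$
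*Each of these two matrices has norm at most $2$.*

*Proof.* Write $\Gamma=\Gamma_i$ and $\widetilde\Lambda=\Gamma^*\Lambda\Gamma$, so that $0\prec\widetilde\Lambda\preceq I$. Then $I-W_i\Lambda/s=\Gamma(I-\widetilde\Lambda/s)\Gamma^{-1}$ and $\|\Gamma\|\|\Gamma^{-1}\|\le2$, which proves the last assertion. Moreover, $(I-\widetilde\Lambda/s)^{s\rho}$ is within $1/\rho\le\eta$ of $e^{-\rho\widetilde\Lambda}$.

The eigenvalues of $\Lambda$ on the earlier cells are at least $\lambda_-=\Theta^{2-2a}R^{-2k}$. On cell $a$ they are at most $\lambda_0=\Theta^{-2a}$, and on the later cells at most $\lambda_+=\Theta^{-2a-2}$. Also $\Theta^{2a}\le\rho\le\Theta^{2a+1}$.

Since $\Gamma$ preserves the range of $Q_+$, we have $\|\widetilde\Lambda Q_+\|\le2\lambda_+$. Hence
$$\|(e^{-\rho\widetilde\Lambda}-I)Q_+\|\le2\rho\lambda_+\le2\eta.$$
Since $(\Gamma^*)^{-1}$ preserves the range of $Q_-$, we have $\|\widetilde\Lambda^{-1}Q_-\|\le2/\lambda_-$. Combined with $\|\widetilde\Lambda e^{-r\widetilde\Lambda}\|\le1/(er)$, this gives
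$$\|e^{-r\widetilde\Lambda}Q_-\|\le\min\{1,(r\lambda_-)^{-1}\}\le(r\lambda_-)^{-1/2}, \tag{10}$$
which is at most $\eta$ for $r=\rho$. Since $\Gamma$ is unit triangular,
$$(\widetilde\Lambda-\Lambda)Q_0=Q_-\Gamma^*Q_0\Lambda+\Gamma^*\Lambda Q_+\Gamma Q_0.$$
Using (10), we obtain
$$\|(e^{-\rho\widetilde\Lambda}-e^{-\rho\Lambda})Q_0\|\le\int_0^\rho\|e^{-r\widetilde\Lambda}(\widetilde\Lambda-\Lambda)Q_0\|\,dr\le4\lambda_0\sqrt{\rho/\lambda_-}+2\rho\lambda_+\le6\eta.$$
For $i<k$, the matrix $e^{-\rho\Lambda}Q_0$ is exactly the exponential term in $\Psi_{a,i}$. For $i=k$, its norm is $\exp(-\Theta R^{-2k})\le\eta$. Add these estimates and conjugate by $\Gamma$. ∎

*Proof (of Theorem 2).* We may assume $k\le\delta^{-2}$. Otherwise we use only $\lfloor\delta^{-2}\rfloor$ pavings, for which the argument below gives the exponent $c\delta^2$.

We first compute the product of the maps $\Psi_{a,i}$ over one stage. If $Q_-w=0$, then
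$$\Psi_{a,i}w=w-\Gamma_i\big(I-e^{-(\theta_i-\theta_{i-1})\Delta}\big)Q_0w.$$
Suppose cell $a$ contains $\xi_a$ when its phases begin. These $k$ phases empty the cell and subtract $\sum_i\Gamma_iE_i\xi_a$, where $E_i\xi_a$ is placed in cell $a$.

Now suppose $w$ vanishes before stage $l$ and has component $w^{[l]}$ in that stage. Collect the $M$ vectors $\xi_a$ of the stage into one vector $\xi$. The stage is emptied, so $T\xi=w^{[l]}$. Its $N$ phases therefore add $\psi(w^{[l]})z$ to stage $l+1$ and leave all later stages unchanged. Their product has norm at most $2^N$, so $\|\psi\|\le2^N$.

For general $w$, let $Q=\Gamma_1(I-Q_-)\Gamma_1^{-1}$, with $Q_-$ taken at the first cell of stage $l$. This is a projection onto the stages $l,l+1,\ldots$, of norm at most $2$. The first map of the stage has the same value at $w$ and at $Qw$, so the preceding description applies to $Qw$.

Let $\varepsilon=2^{-N-1}$. By Lemma 3, the true product over a stage differs from the product just computed by at most $CN2^N\eta$. Choose $\Theta=R^{2k}2^{C_0N}$, where the absolute integer $C_0$ makes this difference at most $\varepsilon$.

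Let $z_l$ denote $z$ placed in stage $l$, and let $\|\zeta\|_2\le\varepsilon$. The true product maps $z_l+\zeta$ to $\chi z_{l+1}+\zeta'$, where, by (9),
$$\chi\ge10-2^N\cdot2\varepsilon=9,\qquad\|\zeta'\|_2\le2\varepsilon+\varepsilon(1+\varepsilon)\le\chi\varepsilon.$$
After division by $\chi$, the argument can be repeated. So $\ell$ stages map $z_1$ to a vector of norm at least $9^\ell/2\ge4^\ell$.

Apply Lemma 1 and take $v_0=\iota z_1$. At the end of the last phase, (4) gives
$$\mathbb E\|v_t\|_2^2\ge\|\mathbb Ev_t\|_2^2\ge16^\ell\|v_0\|_2^2. \tag{11}$$
Since $\lambda_{\min}(\Lambda)=\Theta^{-2(\ell+1)M}R^{-2k}$ and $k\le\log_2\Theta\le CkM$, Lemma 1 also gives
$$d\le\log_2\kappa\le C\ell kM^2.$$
The left inequality bounds the order $s^kd$ and the number $\ell N$ of phases. It also shows that $\kappa\to\infty$ as $\ell\to\infty$. The right inequality gives $16^\ell\ge\kappa^{c/(kM^2)}$. Finally, $1/(kM^2)\ge\delta^2e^{-Cu}$. ∎

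### 2.3. The Upper Bound

Rescaling $A$ and $b$ leaves the iterates, $\kappa$ and $\gamma$ unchanged, so we may assume $\alpha\beta=1$. Put $K=H/s$ and $W_i=D_i^{-1}$. By (3),
$$\tfrac35I\preceq W_i\preceq\tfrac53I,\qquad\|W_i-I\|\le2\delta,\qquad0\prec K\preceq W_i^{-1}. \tag{12}$$
We use two lemmas. The first lets us handle schedules that switch at every iteration.

**Lemma 4.** *Let the columns $\xi_t$ of a finite matrix $X$ be indexed by a disjoint union of integer intervals. Let $\mathcal MX$ have $t$th column $\sum_rK(I-K)^{t-1-r}\xi_r$, summed over the $r<t$ in the same interval as $t$. For $2\le q<\infty$,*
$$\|\mathcal MX\|_{S_q}\le Cq\|X\|_{S_q}.$$

*Proof.* Place each interval in its own copy of $\mathbb Z$, and pad $X$ with zero columns. Let $U$ be the unitary shift for which the $t$th column of $XU$ is $\xi_{t-1}$. Then $\mathcal MX$ is a column submatrix of
$$\widehat X=\sum_{r\ge1}K(I-K)^{r-1}XU^r.$$
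The operator $V=U^{-1}-I$ is normal and injective, and
$$\widehat XV=K(X-\widehat X). \tag{13}$$

Let $\Pi_j$ and $Q_j$ be the spectral projections of $K$ and $|V|$ for $(2^{j-1},2^j]$. Write $X_{jl}=\Pi_jXQ_l$, and similarly for $\widehat X$. Since $K\preceq\frac53I$, we have $\sum_{r\ge1}\|K(I-K)^{r-1}\Pi_j\|\le5$. As $Q_l$ commutes with $U$, it follows that $\|\widehat X_{jl}\|_{S_q}\le5\|X_{jl}\|_{S_q}$. Inserting this in (13) gives
$$\|\widehat X_{jl}\|_{S_q}\le12\cdot2^{j-l}\|X_{jl}\|_{S_q},\qquad\|\widehat X_{jl}-X_{jl}\|_{S_q}\le10\cdot2^{l-j}\|X_{jl}\|_{S_q}.$$
We use the first bound for $l\ge j$ and the second for $l<j$.

For fixed $r=l-j$, the blocks form a direct sum, and $\sum_j\|X_{j,j+r}\|_{S_q}^q\le\|X\|_{S_q}^q$. Summing over $r$ yields
$$\Big\|\widehat X-\sum_{l<j}X_{jl}\Big\|_{S_q}\le12\sum_{r\in\mathbb Z}2^{-|r|}\|X\|_{S_q}.$$
The lemma now follows from (2). ∎

**Lemma 5.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that (12) holds, and that a real number $q\ge2$ and an integer $N\ge1$ satisfy*
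$$\varepsilon:=\delta q\,k^{1/2-1/q}N^{1/q}\le\varepsilon_0. \tag{14}$$
*Then, for every schedule, each solution of $w_{t+1}=(I-W_{i(t)}K)w_t$ satisfies*
$$\|w_t\|_2^2\le C(1+t)^{5/N}\|w_0\|_2^2.$$

*Proof.* Define
$$g_t=Kw_t,\qquad y_t=(W_{i(t)}-I)g_t,\qquad z_t=g_t+y_t,\qquad F_t=\langle w_t,Kw_t\rangle.$$
Then $w_{t+1}=w_t-z_t$. By (12),
$$F_t-F_{t+1}=2\langle z_t,g_t\rangle-\langle z_t,Kz_t\rangle\ge\langle z_t,g_t\rangle\ge\tfrac12\|g_t\|_2^2.$$
Thus $F_t$ is nonincreasing, and
$$\sum_{t\ge r}\|g_t\|_2^2\le2F_r,\qquad\sum_{t\ge r}\|z_t\|_2^2\le8F_r. \tag{15}$$
For each $j\ge0$ we can therefore choose an integer $a_j\in[2^j,2^{j+1})$ with $\|g_{a_j}\|_2^2\le2^{1-j}F_{2^j}$. The interval $\mathcal I_j=[a_j,a_{j+1})$ has length at most $2^{j+2}$. Put
$$\mathcal E_j=\|w_{a_j}\|_2^2+2^jF_{2^j}.$$
We claim that
$$\mathcal E_{j_1}\le23\,\mathcal E_{j_0}\qquad\text{whenever }0<j_1-j_0\le N. \tag{16}$$

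Restrict attention to the times $a_{j_0}\le t<a_{j_1}$. Define a vector of weights by $\omega_t=F_{2^j}^{1/2}$ for $t\in\mathcal I_j$. Let $G$, $Y$ and $Z$ have columns $g_t/\omega_t$, $y_t/\omega_t$ and $z_t/\omega_t$. If a weight vanishes, so does the iterate, and we use a zero column. The recursion $g_{t+1}=(I-K)g_t-Ky_t$ gives
$$G=O-\mathcal MY, \tag{17}$$
where $O$ has columns $(I-K)^{t-a_j}g_{a_j}/\omega_t$ for $t\in\mathcal I_j$.

*Step 1: bounding $O$.* Let $O_j$ be the part of $O$ indexed by $\mathcal I_j$. The choice of $a_j$ gives $\|O_j\|_F^2\le8$. With $B_j=I+2^{-j}K^{-1}$, it also gives $\langle g_{a_j},B_jg_{a_j}\rangle\le3\cdot2^{-j}F_{2^j}$. Equivalently, $g_{a_j}g_{a_j}^*\preceq3\cdot2^{-j}F_{2^j}B_j^{-1}$. Hence
$$O_jO_j^*\preceq3\cdot2^{-j}B_j^{-1}\sum_{0\le r<2^{j+2}}(I-K)^{2r}.$$
The right side is a function of $K$. At an eigenvalue $\lambda\in(0,5/3]$, its value is at most
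$$3\cdot2^{-j}\min\{1,2^j\lambda\}\min\{2^{j+2},3/\lambda\}\le12\min\{2^j\lambda,(2^j\lambda)^{-1}\}.$$
The sum over $j$ is at most $48$. Together with $\|O\|_F^2\le8N$, this yields
$$\|O\|\le7,\qquad\|O\|_{S_q}\le7N^{1/q}. \tag{18}$$

*Step 2: bounding $Y$ and $Z$.* The number of pavings enters here. Let $G_i$ consist of the columns of $G$ with $i(t)=i$. Then $YY^*=\sum_i(W_i-I)G_iG_i^*(W_i-I)$. The triangle inequality in $S_{q/2}$ and Hölder's inequality give
$$\|Y\|_{S_q}^2\le4\delta^2\sum_i\|G_i\|_{S_q}^2\le4\delta^2k^{1-2/q}\Big(\sum_i\|G_i\|_{S_q}^q\Big)^{2/q}\le4\delta^2k^{1-2/q}\|G\|_{S_q}^2.$$
The last inequality holds because the $G_i^*G_i$ are diagonal blocks of $G^*G$. By (17), (18) and Lemma 4,
$$q\|Y\|_{S_q}\le14\varepsilon+C\varepsilon\,q\|Y\|_{S_q}.$$
For small $\varepsilon_0$, we conclude that
$$q\|Y\|_{S_q}\le28\varepsilon,\qquad\|Z\|\le\|O\|+\|\mathcal MY\|+\|Y\|\le8. \tag{19}$$

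*Step 3: bounding the distance.* Put $\Sigma=\sum_{j=j_0}^{j_1}2^jF_{2^j}$, so that $\|\omega\|_2^2\le4\Sigma$. The first two terms of $\Sigma$ total at most $3\mathcal E_{j_0}$. Each later term is at most $2\sum_{2^{j-1}\le t<2^j}F_t$. Hence $\Sigma\le3\mathcal E_{j_0}+2\sum_tF_t$. Summing the identity
$$\|w_{t+1}\|_2^2=\|w_t\|_2^2-2F_t-2\langle w_t,y_t\rangle+\|z_t\|_2^2$$
and using (15), we find
$$\|w_{a_{j_1}}\|_2^2+\Sigma\le11\mathcal E_{j_0}+2\Big|\sum_t\langle w_t,y_t\rangle\Big|. \tag{20}$$
Substituting $w_t=w_{a_{j_0}}-\sum_{a_{j_0}\le r<t}z_r$ gives
$$\sum_t\langle w_t,y_t\rangle=\langle w_{a_{j_0}},Y\omega\rangle-\langle\omega,\mathcal T\omega\rangle,$$
where $\mathcal T$ is the strictly upper triangular part of $Z^*Y$. By (2) and (19), $\|\mathcal T\|\le Cq\|Z\|\|Y\|_{S_q}\le C\varepsilon$. The last term of (20) is therefore at most $C\varepsilon(\mathcal E_{j_0}+\Sigma)$. For small $\varepsilon_0$ it is at most $\frac12(\mathcal E_{j_0}+\Sigma)$, and (16) follows.

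To finish, note that $a_0=1$ and $\mathcal E_0\le C\|w_0\|_2^2$. For $t\in\mathcal I_j$, (15) gives $\|w_t-w_{a_j}\|_2^2\le32\mathcal E_j$. By (16),
$$\|w_t\|_2^2\le C\,23^{j/N}\|w_0\|_2^2\le Ct^{5/N}\|w_0\|_2^2,$$
because $2^j\le t$. ∎

*Proof (of Theorem 3).* We first choose $q$ and $N$ satisfying (14). If $\varepsilon_0u/e\ge2$, take $q=\varepsilon_0u/e$ and $N=\lfloor ke^q\rfloor$. Then $N\ge5$ and
$$1/N\le2\delta^2u^2e^{-q}\le C\delta^2e^{-cu}.$$
Otherwise $u$ is bounded by an absolute constant, and we take $q=2$ and $N=\lfloor(\varepsilon_0/(2\delta))^2\rfloor$. If this $N$ is below $5$, then $\delta\ge c$, and the theorem follows from (1) once $C$ is large enough that $p_+\ge2$. In all remaining cases, $N\ge5$ and $10/N\le p_+$.

By (4), $v_{t+1}=(I-W_{i(t)}K)v_t+\nu_t$, where the $\nu_t$ are martingale differences. Put $f_t=\mathbb E\langle v_t,Kv_t\rangle$. By (5) and (12),
$$f_t-f_{t+1}=\mathbb E\langle Kv_t,W_{i(t)}Kv_t\rangle\ge\tfrac12\mathbb E\|Kv_t\|_2^2, \tag{21}$$
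$$\mathbb E\|\nu_t\|_2^2\le\mathbb E\|v_{t+1}-v_t\|_2^2=s\,\mathbb E\|W_{i(t)}Kv_t\|_2^2\le2s(f_t-f_{t+1}).$$
Since the schedule is deterministic, the contributions of $v_0,\nu_0,\dots,\nu_{t-1}$ to $v_t$ are orthogonal in mean square. Applying Lemma 5 to each of them gives
$$\mathbb E\|v_t\|_2^2\le C(1+t)^{5/N}\big(\|v_0\|_2^2+2sf_0\big)\le Cs(1+t)^{5/N}\|v_0\|_2^2.$$

Let $\mu=\lambda_{\min}(K)$ and $t_1=\lceil1/\mu\rceil$. Since $\|H\|\ge1/2$, we have $1+t_1\le3s\kappa^2$. So for $t\le t_1$,
$$\mathbb E\|v_t\|_2^2\le\Omega:=Cs^2\kappa^{10/N}\|v_0\|_2^2.$$
For these $t$, (21) and the Cauchy-Schwarz inequality give $f_{t+1}\le f_t-f_t^2/(2\Omega)$. Hence $f_{t_1}\le2\Omega/t_1\le2\mu\Omega$. For $t\ge t_1$, (5) now yields
$$\mathbb E\|v_t\|_2^2\le f_t/\mu\le2\Omega\gamma^{t-t_1}.$$
Finally, $\gamma=1-\alpha\mu$ with $\alpha\le1$ and $\alpha\mu\le1/2$, so $\gamma^{t_1}\ge4^{-\alpha\mu t_1}\ge1/8$. Therefore $\mathbb E\|v_t\|_2^2\le16\Omega\gamma^t$ for all $t$. ∎

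### 2.4. Interpreting the Result

Let $p(s,k,\delta)$ be the infimum of the $p\ge0$ for which $\kappa^2(A)$ in (1) can be replaced by a constant times $\kappa^p(A)$, for all standardized matrices, all $(k,\delta)$-families with $s$ blocks, and all schedules. The constant may depend on $s,k,\delta$ and $p$. Wu's bound gives $p(s,k,\delta)\le2$. Since $\gamma\le1$, (6) and Theorems 2 and 3 give the following.

**Corollary 1.** *Let $s\ge2$ and $0<\delta\le1/2$. Then $p(s,1,\delta)=0$, while for $k\ge2$,*
$$c\,\delta^2e^{-C/(\delta\sqrt k)}\le p(s,k,\delta)\le C\,\delta^2e^{-c/(\delta\sqrt k)}.$$
*In particular, $p(s,2,\delta)=e^{-\Theta(1/\delta)}$ as $\delta\to0$, and $p(s,k,\delta)$ has order $\delta^2$ when $k\ge\delta^{-2}$.*

Thus no positive tolerance $\delta$ removes the condition number once a second paving is allowed. A polynomial factor in the dimension cannot replace it either. For fixed $s,k,\delta$, the growth in (11) is exponential in $n$.

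On the other hand, a few good pavings cost very little. The prefactor in Theorem 3 is $O(s^2)$ as long as $\log\kappa\le\delta^{-2}e^{c/(\delta\sqrt k)}$. The very large condition numbers in our examples are therefore unavoidable. As $\delta\to0$, the exponent reaches order $\delta^2$ only when the number of pavings has order at least $\delta^{-2}$.

The examples also affect the residual. With one paving, the potential behind (6) gives $\mathbb E\|Av_t\|_2^2=O(\|v_0\|_2^2/t)$, with a constant depending only on $s$ and $\alpha$. In our construction, $t\sigma_{\min}^2(A)$ at the final time is bounded below independently of $\ell$. By (11), this $O(1/t)$ estimate fails for two pavings.

## 3. Future Directions

The constants in the two exponentials of Corollary 1 do not match. It would be interesting to know whether $\delta\log(1/p(s,2,\delta))$ has a limit as $\delta\to0$, and what that limit is.

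By conditioning, Theorem 3 also covers random schedules that are independent of the block draws. It does not cover a rule that chooses the paving after inspecting the iterate, since the orthogonality used in its proof is then lost. We do not know whether such a rule can produce a much larger exponent with two pavings.
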